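# Can Repeated Measurements Be Summarized?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under least squares, repeated measurements at one input can be replaced by their mean and their count. We ask whether symbolic regression (SR) has any such shortcut under other losses. The summary may be any string computed in polynomial time, and it need only preserve whether some expression of size at most $s$ meets a given loss threshold. Fix a primitive set consisting of $+,-,\times$, variables and integer constants. For a class of piecewise polynomial losses that includes the absolute, Huber, quantile and 0-1 losses, we prove a dichotomy. Assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, a summary of size $\mathrm{poly}(s)$ exists if and only if the loss is a polynomial. The lower bounds use one variable and only $\mathcal O(s)$ distinct inputs. For bounded losses, they survive the addition of any finite set of primitives. Finally, we prove that a squaring operator makes data incompressible even under least squares.

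## 1 Introduction

Fisher (1922) wrote that "the object of statistical methods is the reduction of data." The most familiar reduction happens before any model is proposed. An experimenter takes a thousand readings at each of twenty settings and publishes twenty averages. A theorist who fits equations by least squares loses nothing, since the averages rank all equations exactly as the readings do.

What should be published for a theorist who prefers absolute error? Medians do not preserve the ranking. But a theorist doing symbolic regression (SR) only considers short equations, and the best short equation has a short description. One might hope that some cleverer summary keeps enough.

Soubki & Cranmer (2026) provide a framework for this question. They show that SR over a fixed primitive set is fixed-parameter tractable in the expression size $s$, and they rule out polynomial kernels when the primitive set is part of the input. Their hard instances have two large components: a library of constants, and many targets attached to one dummy input. This leads us to ask whether repeated measurements are incompressible on their own, once the library is fixed.

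We show that they are, unless the loss is a polynomial. This also settles a family of cases of those authors' broader open problem, which asks which fixed languages and losses allow data compression. Table 1 lists the results, with $r$ denoting the number of distinct inputs.

| Fixed primitives | Loss | Result | Reference |
|---|---|---|---|
| $+,-,\times$, variables, integers | Polynomial | Poly kernel in $s$ | Thm. 1 |
| Same | Unbounded | NP-hard | Thm. 2 |
| Same | Unbounded, not polynomial | No poly compression in $s+r$ | Thm. 3 |
| Any set containing $+,-,\times,1,x$ | Bounded | No poly compression in $s+r$ | Thm. 4 |
| $+,-,\times,\mathrm{sq},1,x_1,x_2$ | Squared | No poly compression in $s$ | Thm. 5 |

*Table 1.* Results for admissible losses (Definition 2). Compression lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$.

After reviewing earlier work (§2) and definitions (§3), we treat polynomial losses (§4), other unbounded losses (§5) and bounded losses (§6). We then turn to squaring (§7), and close with implications and open questions (§8, §9).

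## 2 Background

**Complexity of SR** Virgolin & Pissis (2022) proved that SR is NP-hard, using a primitive set that grows with the instance. Soubki & Cranmer (2026, Remark 4) state without proof that polynomial languages with squared loss have polynomial kernels, and that a squaring operator breaks the construction. Theorem 1 proves the first statement for the languages studied here. Theorem 5 shows that no other construction can handle squaring.

**Lattice Problems** The closest precedent for our dichotomy concerns the closest vector problem in $\ell_p$ norms. Satisfiability reduces to it with no increase in rank when $p$ is not an even integer (Bennett et al., 2017; Aggarwal et al., 2021). Aggarwal & Kumar (2023) use instance compression to explain the failure for even $p$. Those reductions design the lattice and give each clause its own coordinates. We may only choose where univariate polynomials are evaluated, and we use just $\mathcal O(s)$ distinct points. Brisebarre & Hanrot (2007) derive NP-hardness of $L^2$ approximation with floating-point coefficients from the closest vector problem, and Theorem 2 is in that spirit.

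**Data Reduction** Zhu & Chen (2026) compress convex learning problems exactly when the data have suitable symmetries. Row sampling gives approximate summaries for $\ell_p$ regression (Cohen & Peng, 2015). Sample compression is a different notion with a different boundary, as it favors absolute loss over squared loss for linear regression (Attias et al., 2024).

**Borrowed Techniques** Our upper bound applies the weight reduction of Frank & Tardos (1987), following Etscheid et al. (2017). Section 6 combines random keys as in Hirahara (2022), composition of gap problems as in Lokshtanov et al. (2017), and co-nondeterministic composition (Kratsch, 2014).

## 3 Preliminaries

### 3.1 Symbolic Regression

An expression is a tree labeled by a finite primitive set $\mathcal P$, and its size is its number of nodes. Let $\mathcal P_0=\{+,-,\times,1,x\}$, where $x=x_1$.

**Definition 1** (Ring Language). A *ring language* consists of $\mathcal P_0$ and finitely many further variables and integer constants.

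An expression of size at most $s$ over a ring language computes an integer polynomial of degree at most $s$. Conversely, Horner's rule writes each integer in $[0,2^b)$ with at most $6b$ nodes over $\mathcal P_0$. It writes a univariate polynomial of degree $D\ge1$ with $b$-bit coefficients with $\mathcal O(Db)$ nodes. Our reductions set all unused variables to zero.

**Definition 2** (Admissible Loss). Let $\ell:\mathbb R\to\mathbb R$ be piecewise polynomial, with finitely many pieces and with rational coefficients, breakpoints and breakpoint values. Suppose that $\ell(0)=0$, and that $\ell$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. We call $\ell$ *admissible* if it is of one of two types.

- *Unbounded:* $\ell$ is continuous and tends to infinity in both directions.
- *Bounded:* there are $v_0,\ell_\infty>0$ with $\ell(v)=\ell_\infty$ whenever $|v|\ge v_0$.

The first type includes $|v|^p$ for integers $p\ge1$, and the Huber and quantile losses. The second includes the 0-1, truncated quadratic and Tukey losses.

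**Problem 1** ($\mathrm{SR}(\mathcal P,\ell)$). Given rational data $(\mathbf x_i,y_i)_{i=1}^n$, a rational $\varepsilon$, and $s$ in unary, decide whether some expression $f$ of size at most $s$ satisfies
$$\mathcal L(f):=\sum_{i=1}^n\ell\big(f(\mathbf x_i)-y_i\big)\le\varepsilon .$$

Both $\mathcal P$ and $\ell$ are fixed. An expression that is undefined at a data point has infinite loss. Data points may repeat but carry no weights. We call the distinct inputs *settings* and write $r$ for their number.

### 3.2 Compression

**Definition 3** (Polynomial Compression). A *polynomial compression* is a polynomial-time reduction to some language, with output length polynomial in the parameter. It is a *polynomial kernel* if that language is the problem itself.

A compression only has to preserve one bit. Lower bounds for summaries that reproduce the loss of every expression therefore do not apply to it.

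**Lemma 1** (Reducing from Clique). *Suppose that instances of CLIQUE with $t$ vertices and clique size $2\le k\le t$ reduce in polynomial time to instances of a problem with parameter $\mathrm{poly}(k,\log t)$. Then that problem has no polynomial compression unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

*Proof.* Take the disjoint union of many graphs with the same $k$ and apply the reduction. This is an OR-cross-composition from an NP-hard problem, which excludes polynomial compression under the stated assumption (Bodlaender et al., 2014). $\square$

A recent preprint (arXiv:2612.25558) obtains $\mathsf{NP}=\mathsf{coNP}$ from such a composition together with a polynomial compression. This would weaken the assumption in Theorems 3 and 5, but we do not rely on it.

### 3.3 Chebyshev Polynomials

Let $C_0=1$, and define $C_j(2\cos\theta)=2\cos j\theta$ for $j\ge1$. These monic integer polynomials form a basis of $\mathbb Z[x]$. The coefficients of $C_j$ have absolute value at most $2^j$, and $|C_j'|\le j^2$ on $[-2,2]$. For the angles $\theta_i=(2i-1)\pi/(2N)$ with $1\le i\le N$,
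$$\sum_{i=1}^N\cos j\theta_i=0\qquad(0<j<2N).\tag{1}$$

Call positive integers $\nu_1,\dots,\nu_m$ *spread* if the sums $\nu_j+\nu_{j'}$ with $j\le j'$ are distinct and $\max_j\nu_j\le2\min_j\nu_j$. Every sum then exceeds every difference. We can prescribe residues $0\le\rho_j<Q$ modulo any $Q\ge1$ by a variant of the construction of Erdős & Turán (1941):
$$\nu_j=\rho_j+2Q\,(5m^3+3mj^2+j).\tag{2}$$
These numbers lie in $[10Qm^3,19Qm^3]$. A sum $\nu_j+\nu_{j'}$ determines $j+j'$ and $j^2+j'^2$, and hence $\{j,j'\}$.

## 4 When the Data Can Be Summarized

A polynomial loss depends on the data through a few moments. These may have very many digits, so we shorten them with the following result.

**Theorem** (Frank & Tardos, 1987). *Given $w\in\mathbb Q^J$ and a positive integer $M$, one can compute in polynomial time a vector $\bar w\in\mathbb Z^J$ with $\|\bar w\|_\infty\le2^{4J^3}M^{J(J+2)}$ such that $\operatorname{sign}\langle w,b\rangle=\operatorname{sign}\langle\bar w,b\rangle$ for all $b\in\mathbb Z^J$ with $\|b\|_1<M$.*

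**Theorem 1** (Polynomial Losses). *If $\mathcal P$ is a ring language and the admissible loss $\ell$ is a polynomial, then $\mathrm{SR}(\mathcal P,\ell)$ has a polynomial kernel in $s$.*

*Proof.* Let $\mathcal P$ have $d$ variables, let $p=\deg\ell$, and let $c\ge2$ bound the absolute values of the constants. An expression $f$ of size at most $s$ has an integer coefficient vector $a$, indexed by at most $(s+1)^d$ monomials. Induction on size gives $\|a\|_1\le c^s$.

Let $b(a)$ list the monomials of degree at most $p$ in the entries of $a$. It has $\mathrm{poly}(s)$ entries, and $\|b(a)\|_1\le(1+c^s)^p$. Expanding the loss gives, in polynomial time, a vector $w$ with $\mathcal L(f)-\varepsilon=\langle w,b(a)\rangle$. Replace $w$ by a vector $\bar w$ of $\mathrm{poly}(s)$ bits using the theorem above.

The instance is positive exactly when some expression of size at most $s$ has $\langle\bar w,b(a)\rangle\le0$. This is an NP property of $(1^s,\bar w)$. Theorem 2, proved independently below, reduces it back to $\mathrm{SR}(\mathcal P,\ell)$. $\square$

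## 5 When the Data Cannot Be Summarized

Throughout this section, $\ell$ is an unbounded admissible loss. We first build data that force the coefficients of a good polynomial to describe the computation of a small circuit. We then store a large table in repeated measurements and let the circuit read it.

### 5.1 Emulating Squared Loss

Evenly scattered measurements make every unbounded loss look quadratic.

**Lemma 2** (Parabola). *Given an integer $M\ge1$, one can compute in time $\mathrm{poly}(M)$ a finite set $U\subset\mathbb Q$, a rational $K$ and a positive integer $\lambda\le\mathrm{poly}(M)$ such that*
$$\psi(v)=\frac1\lambda\Big(\sum_{u\in U}\ell(v+u)-K\Big)$$
*satisfies $|\psi(v)-v^2|\le1/M$ for $|v|\le M$, and $\psi(v)\ge M^2-1/M$ for $|v|>M$.*

*Proof.* For large $y$, we have $\ell(\pm y)=\ell_\pm(y)$ for nonconstant polynomials $\ell_\pm$ with positive leading coefficients. Choose $Y_\pm\le\mathrm{poly}(M)$ with $\ell_+(Y_+)=\ell_-(Y_-)$ and $Y_\pm\ge cM^4$, where $c$ is a large constant. Put $I(v)=\int_{-Y_-}^{Y_+}\ell(v+u)\,du$.

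For $|v|\le M+1$, we have $I'(v)=\ell_+(Y_++v)-\ell_-(Y_--v)$. Thus $I'(0)=0$ and
$$I''(v)=2\lambda_0\big(1+\mathcal O(c^{-1}M^{-3})\big),\qquad 2\lambda_0=\ell_+'(Y_+)+\ell_-'(Y_-).$$
Here $\lambda_0$ lies between a positive constant and $\mathrm{poly}(M)$. For large $c$, it follows that $|I(v)-I(0)-\lambda_0v^2|\le\lambda_0/(2M)$ on this range.

Let $U=H^{-1}\mathbb Z\cap[-Y_-,Y_+]$ and $S(v)=\sum_{u\in U}\ell(v+u)$. On the relevant interval, $\ell$ and its Lipschitz constant are at most $\mathrm{poly}(M)$. Hence $|S(v)-HI(v)|\le\mathrm{poly}(M)$, independently of $H$. Take integers $K$ and $\lambda$ within $1$ of $HI(0)$ and $H\lambda_0$. A large enough integer $H=\mathrm{poly}(M)$ gives $|\psi(v)-v^2|\le1/M$ for $|v|\le M+1$.

For $v\ge0$,
$$S(v+1/H)-S(v)=\ell(v+\max U+1/H)-\ell(v+\min U)\ge0.$$
Indeed, the first argument exceeds both $Y_+$ and the second argument, which is at least $-Y_-$. Any $v>M$ can therefore be moved into $(M,M+1]$ without increasing $\psi$. Negative $v$ is symmetric. $\square$

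### 5.2 A Boolean Cube in $\mathbb Z[x]$

As in standard lattice reductions, we place the target at half-integer coordinates. The best fits then form a cube, and small changes in the numbers of measurements break the ties. For spread $\nu_1,\dots,\nu_m$ and $z\in\{0,1\}^m$, write
$$f_z=\sum_jz_jC_{\nu_j}.$$
Each $f_z$ has an expression of size $\mathcal O(\max_j\nu_j^2)$ over $\mathcal P_0$.

**Lemma 3** (Cube). *Let $q(z_1,\dots,z_m)$ be an integer polynomial of degree at most two whose absolute coefficients sum to at most an integer $A\ge1$. Let $\nu_1,\dots,\nu_m\le s$ be spread. In time $\mathrm{poly}(A,s)$, one can compute data with at most $3s$ settings, a rational $K_0$ and a positive integer $\Lambda\le\mathrm{poly}(A,s)$ such that $\bar{\mathcal L}=(\mathcal L-K_0)/\Lambda$ satisfies:*

1. *$|\bar{\mathcal L}(f_z)-q(z)|\le1/5$ for all $z\in\{0,1\}^m$.*
2. *$\bar{\mathcal L}(f)\ge4/5$ for every other $f\in\mathbb Z[x]$ of degree at most $s$.*

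*Proof.* Let $N=3s$, and let $\mathbb E$ denote the average over the $N$ points $x_i=2\cos\theta_i$.

**Real Weighted Data.** Put $g=\frac12\sum_jC_{\nu_j}$ and write $e=f-g=\sum_{j\le s}e_jC_j$. By (1), $\mathbb Ee^2=e_0^2+2\sum_{j\ge1}e_j^2$. This equals $m/2$ if $f$ is some $f_z$, and is at least $m/2+1$ otherwise.

In the signs $\sigma_j=2z_j-1$, write
$$q(z)=q_0+\sum_jb_j\sigma_j+\sum_{j<j'}J_{jj'}\sigma_j\sigma_{j'}.$$
The absolute coefficients still sum to at most $A$. With $B=2A(m+3)$, define
$$w=B+2\sum_{j<j'}J_{jj'}\cos\big((\nu_j+\nu_{j'})\theta\big),\qquad\varphi=2\sum_jb_j\cos\nu_j\theta .$$

For $f=f_z$, we have $e=\sum_j\sigma_j\cos\nu_j\theta$. Since the frequencies are spread, the coefficient of $\cos((\nu_j+\nu_{j'})\theta)$ in $e^2$ is $\sigma_j\sigma_{j'}$ for $j<j'$. All frequencies in $we^2+\varphi e$ are at most $4s<2N$, so
$$\mathbb E[we^2+\varphi e]=Bm/2-q_0+q(z).$$
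For any other $f$, we have $\mathbb Ee^2\ge1$ and hence $\mathbb E|e|\le\mathbb Ee^2$. Therefore
$$\mathbb E[we^2+\varphi e]\ge(B-4A)(m/2+1)=Bm/2+2A\ge Bm/2-q_0+1.$$

Complete the square by setting $y=g-\varphi/(2w)$ and $F(f)=\mathbb E[w(f-y)^2]$. For a constant $0<c\le\mathrm{poly}(A,s)$, we obtain $F(f_z)=c+q(z)$, and $F(f)\ge c+1$ for the other $f$. Note that $w\ge2$ and $|y|\le m+1$.

**Rounding.** Move $x_i,y_i,w_i$ by at most $1/H$ to multiples $\tilde x_i,\tilde y_i,\tilde w_i$ of $1/H$, keeping $\tilde x_i\in[-2,2]$. Call the resulting objective $\tilde F$.

Every Chebyshev coefficient of $f$ has absolute value at most $(\mathbb Ef^2)^{1/2}\le F(f)^{1/2}+m+1$. On $[-2,2]$, $|f'|$ is at most $s^3$ times this bound. Each residual is at most $(NF(f))^{1/2}$ in absolute value. So, uniformly over $f$ of degree at most $s$,
$$|\tilde F(f)-F(f)|\le H^{-1}\mathrm{poly}(A,s)\,(1+F(f)).$$
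Choose an integer $H=\mathrm{poly}(A,s)$ that makes the factor before $1+F(f)$ at most $1/(20(c+A+2))$. The two conclusions for $F$ then hold for $\tilde F$ with error at most $1/20$.

**Changing the Loss.** Apply Lemma 2 with $M=\mathrm{poly}(A,s)$ satisfying $M\ge40B$ and $M^2\ge N(c+2)$. Let $\hat F(f)=\mathbb E[\tilde w\,\psi(f(\tilde x)-\tilde y)]$, and note that $1\le\tilde w_i\le2B$.

If all residuals lie in $[-M,M]$, as they do for every $f_z$, then $|\hat F-\tilde F|\le1/20$. Otherwise $\hat F\ge M^2/N-1/20\ge c+1$.

The dataset consists of $H\tilde w_i$ copies of $(\tilde x_i,\tilde y_i-u)$ for every $i$ and every $u\in U$. Its loss is $K_1+\Lambda\hat F$, where $K_1=KH\sum_i\tilde w_i$ and $\Lambda=HN\lambda$. Choose $K_0$ within $\Lambda/20$ of $K_1+\Lambda c$. The total error is at most $3/20$. $\square$

**Theorem 2** (Hardness in One Variable). *For every ring language $\mathcal P$ and unbounded admissible $\ell$, $\mathrm{SR}(\mathcal P,\ell)$ is NP-hard under deterministic many-one reductions.*

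*Proof.* Given an instance $S_1,\dots,S_m$ of EXACT COVER (Karp, 1972), let $q(z)=\sum_u(\sum_{j:u\in S_j}z_j-1)^2$. This is zero on exact covers and at least one elsewhere on $\{0,1\}^m$. Use (2) with $Q=1$, and choose $s=\mathrm{poly}(m)$ large enough to express every $f_z$. Apply Lemma 3 and set $\varepsilon=K_0+\Lambda/2$. $\square$

### 5.3 Storing and Reading a Table

A breakpoint of $\ell$ lets the measurements at one setting store a table. For absolute loss, the reason is that $|v+h|-2|v|+|v-h|$ vanishes outside $(-h,h)$. Multiplicities cannot be negative, so the table sits on a background $G$ that does not depend on its contents.

**Lemma 4** (Table). *Suppose $\ell$ is not a polynomial. For every $T\ge2$, there are a rational $0<\Delta\le1/T$ and a function $G:\{0,\dots,T-1\}\to\mathbb N$ bounded by $\mathrm{poly}(T)$, both computable in time $\mathrm{poly}(\log T)$, with the following property. Given $X\subseteq\{0,\dots,T-1\}$, one can compute in time $\mathrm{poly}(T)$ a multiset $Y\subset\mathbb Q$ such that $\Gamma(v)=\sum_{y\in Y}\ell(v-y)$ satisfies, for integers $0\le a<T$,*
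$$\Gamma(a\Delta)=G(a)\ \text{ if }a\in X,\qquad\Gamma(a\Delta)\ge G(a)+1\ \text{ if }a\notin X.$$
*Moreover, $\Gamma$ is $\mathrm{poly}(T)$-Lipschitz on $[-1,2]$.*

*Proof.* Let $p$ bound the degrees of the pieces. At some breakpoint $\kappa$,
$$\ell(\kappa+v)=\alpha(v)+\beta(v)\,\mathbf 1[v>0]\qquad(|v|\le\eta),$$
where $0<\eta\le1$ and $\alpha,\beta$ are polynomials with $\beta\ne0$. Choose $h=1/H$, with $H=\mathcal O(T)$ an integer, such that $\beta(h)\ne0$ and $\Delta:=(p+2)h\le\eta/T$. Choose a positive integer $E\le\mathrm{poly}(T)$ such that $E\alpha$ and $E\beta$ take integer values on $h\mathbb Z$.

For $0\le b<T$ and $0\le i\le p+1$, let $y_{b,i}=b\Delta+(i-1)h-\kappa$. All arguments $a\Delta-y_{b,i}$ lie within $\eta$ of $\kappa$, and
$$\sum_{i=0}^{p+1}(-1)^i\binom{p+1}{i}\ell(a\Delta-y_{b,i})=\beta(h)\,\mathbf 1[a=b].$$
To see this, note that a difference of order $p+1$ annihilates $\alpha$ and $\beta$. If $a\ne b$, all arguments lie on one side of $\kappa$. If $a=b$, only the argument for $i=0$ exceeds $\kappa$.

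Include $y_{b,i}$ in $Y$ with the nonnegative multiplicity
$$E\Big(2^{p+1}+\mathbf 1[b\notin X]\operatorname{sign}(\beta(h))(-1)^i\tbinom{p+1}{i}\Big).$$
Put $G(a)=E2^{p+1}\sum_{b,i}\ell(a\Delta-y_{b,i})$. Then $\Gamma(a\Delta)=G(a)+E|\beta(h)|\,\mathbf 1[a\notin X]$, and $E|\beta(h)|$ is a positive integer.

The sum defining $G(a)$ consists of sums of $\alpha$ and $\beta$ over consecutive multiples of $h$. Power-sum formulas evaluate it in time $\mathrm{poly}(\log T)$. The remaining bounds hold because $Y$ has $\mathrm{poly}(T)$ elements, all in a fixed bounded interval. $\square$

A polynomial reads entry $a$ by taking a value near $a\Delta$. We need one short polynomial to read several arbitrary entries at once. The next lemma gives exponential precision from polynomially many terms. It combines the pigeonhole principle with lattice rounding as in Babai (1986).

**Lemma 5** (Addressing). *Let $R\ge1$ and $0<\delta<1$, and let $Q$ be a prime with $2^{Q-1}>(5Q^2/\delta)^{2R}$. For $c\in\mathbb R^Q$, define*
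$$V_e(c)=\sum_{\rho=0}^{Q-1}2c_\rho\cos(2\pi\rho e/Q).$$
*For every $v\in[0,1]^R$, some $c\in\{0,\dots,2Q\}^Q$ satisfies $|V_e(c)-v_e|\le\delta$ for $e=1,\dots,R$.*

*Proof.* Let $\zeta=\exp(2\pi\mathrm i/Q)$. Evaluate the $2^{Q-1}$ polynomials of degree at most $Q-2$ with coefficients in $\{0,1\}$ at $\zeta,\dots,\zeta^R$. Divide the range $[-Q,Q]$ of each real and imaginary part into at most $5Q^2/\delta$ intervals of length at most $\delta/(2Q)$. Two polynomials fall in the same intervals. Their difference $P\ne0$ has coefficients in $\{0,\pm1\}$ and satisfies $|P(\zeta^e)|\le\delta/Q$ for $1\le e\le R$.

Since $Q$ is prime and $\deg P<Q-1$, no primitive $Q$-th root of unity is a root of $P$. By the discrete Fourier transform, the real span of the $Q$ cyclic shifts of its coefficient vector contains every real vector with sum zero.

Let $c^*_\rho=Q^{-1}\sum_{e=1}^Rv_e\cos(2\pi\rho e/Q)$. As $2R<Q$, this vector has sum zero, has entries in $[-\frac12,\frac12]$, and satisfies $V_e(c^*)=v_e$. Write it as a combination of the shifts, and round each coefficient to a nearest integer. Each entry moves by at most $Q/2$, and each $V_e$ moves by at most $(Q/2)(2\delta/Q)=\delta$. Finally, add $Q$ to every entry, which changes no $V_e$. $\square$

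### 5.4 No Polynomial Compression

**Theorem 3** (Unbounded Losses). *Let $\mathcal P$ be a ring language, and let $\ell$ be an unbounded admissible loss that is not a polynomial. Then $\mathrm{SR}(\mathcal P,\ell)$ has no polynomial compression in $s+r$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. This holds for univariate instances with $r\le4s$.*

*Proof.* We use Lemma 1. Take a graph on $\{0,\dots,t-1\}$ and a clique size $k$.

**The Table.** Number the pairs $i<j$ in $[k]$ by $e=1,\dots,R$, where $R=\binom k2$. A tuple of vertices $(v_1,\dots,v_k)$ has *addresses* $a_e=v_it+v_j$. It is a $k$-clique exactly when all its addresses lie in $X=\{ut+v:uv\text{ is an edge}\}$.

Apply Lemma 4 with $T=t^2$. Choose $\delta=1/\mathrm{poly}(t)\le1/4$ so that moving an argument of $\Gamma$ by $4\delta$ within $[-1,2]$ changes its value by at most $1/(5R)$. Choose a prime $Q=\mathcal O(R\log t)$ as in Lemma 5.

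**The Circuit.** Build a circuit of AND and NOT gates. Its inputs are binary names $v_1,\dots,v_k$ and $Q$ groups of $2Q$ *counter bits*. Let $c_\rho$ be the sum of group $\rho$.

The circuit approximates each $V_e(c)$ within $\delta$, using hard-wired constants. It accepts if all names are less than $t$ and each approximation is within $2\delta$ of $a_e\Delta$. When it accepts, it also outputs $\sum_eG(a_e)$ in binary on $b=\mathcal O(\log t)$ wires. The circuit has size $\mathrm{poly}(k,\log t)$ and does not depend on the edges.

Introduce a Boolean variable for each wire. For each of the $\mu$ wires that are not counter bits, also introduce a *partner* variable. Let $\mathrm{pen}(z)$ be the sum of these penalties:

- $z_1z_2-2(z_1+z_2)z_3+3z_3$ for each gate $z_3=z_1\wedge z_2$.
- $(z_1+z_2-1)^2$ for each NOT gate and each pair of partners.
- $1-z_{\mathrm{acc}}$ for the accepting wire.

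Each penalty is zero when its condition holds and at least one otherwise. Let $\mathrm{out}(z)<2^b$ be the number on the output wires, and set
$$q(z)=2^b\,\mathrm{pen}(z)-\mathrm{out}(z).$$
Its absolute coefficients sum to $\mathrm{poly}(t)$, and $q(z)\ge1$ whenever $\mathrm{pen}(z)>0$.

**The Data.** Use (2) to give residue $\rho$ to the counter bits in group $\rho$, and residue $0$ to all other variables. Choose $s=\mathrm{poly}(k,\log t)$ that is at least $R$ and large enough to express every $f_z$. Start with the data from Lemma 3.

Let $\xi_e=2\cos(2\pi e/Q)$. If $\mathrm{pen}(z)=0$, then exactly $\mu$ variables other than counter bits equal one, so
$$f_z(\xi_e)=2\mu+V_e(c).$$
Choose a rational $\tilde\xi_e\in[-2,2]$ within $\delta/s^3$ of $\xi_e$. This changes $f_z(\xi_e)$ by at most $\delta$. For each $e$ and each $y\in Y$, add $\Lambda$ copies of $(\tilde\xi_e,y+2\mu)$. Set $\varepsilon=K_0+\Lambda/2$.

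The construction takes time $\mathrm{poly}(t)$ and uses at most $4s$ settings. A polynomial $f$ meets the threshold exactly when
$$\bar{\mathcal L}(f)+\sum_{e=1}^R\Gamma\big(f(\tilde\xi_e)-2\mu\big)\le\tfrac12,\tag{3}$$
where $\bar{\mathcal L}$ refers to the data from Lemma 3.

If $\mathrm{pen}(z)=0$, then $f_z(\tilde\xi_e)-2\mu$ is within $4\delta$ of $a_e\Delta$, and $q(z)=-\sum_eG(a_e)$. The left side of (3) is then within $2/5$ of
$$\sum_e\big(\Gamma(a_e\Delta)-G(a_e)\big).\tag{4}$$

**Correctness ($\Rightarrow$).** Given a clique, Lemma 5 supplies counter values with $|V_e(c)-a_e\Delta|\le\delta$ for all $e$. The circuit accepts, which gives a $z$ with $\mathrm{pen}(z)=0$. The sum (4) is zero, so $f_z$ satisfies (3).

**Correctness ($\Leftarrow$).** Suppose an expression of size at most $s$ satisfies (3). Since $\Gamma\ge0$, Lemma 3 shows that it computes some $f_z$ with $q(z)<1$. Hence $\mathrm{pen}(z)=0$, and (4) is at most $9/10$. By Lemma 4, all addresses lie in $X$, so the named vertices form a clique. $\square$

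## 6 Bounded Losses

For bounded losses, a counting argument removes the restriction to ring languages. The primitives may include division, transcendental functions and arbitrary constants. We use two published results.

**Theorem** (Label Cover; Arora et al., 1998; Raz, 1998). *For every $\gamma>0$, there are an alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulas to biregular bipartite graphs with a nonempty constraint $\pi_e\subseteq\Sigma^2$ on each edge, with the following property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\gamma$ fraction.*

We may assume that the graph is regular. Replace each vertex by as many copies as the opposite side has vertices, and repeat each constraint between all copies of its endpoints. Choosing a random copy of each vertex shows that the optimum is unchanged.

**Theorem** (Dell & van Melkebeek, 2014). *Let $t=t(N)$ be polynomially bounded. Suppose a co-nondeterministic polynomial-time player can decide whether at least one of $t$ strings of length at most $N$ lies in $L$, while sending $\mathcal O(t\log t)$ bits to an unbounded player who does not see the input. Then $L\in\mathsf{coNP/poly}$.*

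Here co-nondeterministic means that positive inputs are accepted for all guesses, and negative inputs are rejected for some guess.

**Theorem 4** (Bounded Losses). *Let $\mathcal P\supseteq\mathcal P_0$ be any finite primitive set, and let $\ell$ be a bounded admissible loss. Then $\mathrm{SR}(\mathcal P,\ell)$ has no polynomial compression in $s+r$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. This holds for univariate instances with $r\le s$.*

*Proof.* Let $c=\lceil\log_2(|\mathcal P|+1)\rceil$. Prefix notation shows that at most $2^{cs}$ expressions have size at most $s$. Put $\tau=28c+8$ and $\gamma=1/(64\tau^5)$. Take $t$ regular Label Cover instances, each with $k$ vertices and with edges numbered $1,\dots,M$.

**Construction.** Let $R=M^2$, and identify the settings $1,\dots,R$ with the pairs $(e,e')\in[M]^2$. Let $\Omega=\lceil2v_0\rceil R!$. Choose $b=\mathrm{poly}(M,\log t)$ sufficiently large, and in particular at least $R\log_2(2t|\Sigma|^4)$. For each instance $i$, vertex $v$ and label $a$, guess an integer *key* $K(i,v,a)\in[0,2^b)$.

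An *option* at $(e,e')$ consists of an instance $i$ and label pairs $(a_1,a_2)$ and $(a_3,a_4)$ that satisfy its edges $e=v_1v_2$ and $e'=v_3v_4$. Its target is
$$\Omega\sum_{j=1}^4K(i,v_j,a_j).$$
At each setting, include one data point for each distinct target. With $n$ data points in total, set $\varepsilon=\ell_\infty(n-R)$ and $s=7kb$.

Distinct targets are at least $2v_0$ apart. So an expression that meets the threshold must be at distance less than $v_0$ from a target at every setting. An expression that equals a target at every setting does meet it.

**Correctness ($\Rightarrow$).** Suppose a labeling $\sigma$ satisfies instance $i$. Let $\phi_v$ be the polynomial of degree less than $R$ whose value at $(e,e')$ is $\Omega$ times the number of occurrences of $v$ among the four endpoints in instance $i$. The Lagrange denominators divide $R!$, so $\phi_v\in\mathbb Z[x]$, and it has an expression of size $\mathrm{poly}(M)$. For every choice of keys,
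$$f=\sum_vK(i,v,\sigma(v))\,\phi_v$$
equals a target at every setting. Its size is at most $k(6b+\mathrm{poly}(M))\le s$.

**Correctness ($\Leftarrow$).** Suppose every instance has value at most $\gamma$. A *selection* picks one option at each setting. We claim that every selection uses more than $\tau k$ distinct triples $(i,v,a)$.

Suppose not, and let $S_i$ be the set of pairs $(v,a)$ used in instance $i$. Let $p_i$ be the fraction of its edges that can be satisfied with labels from $S_i$. Every setting has an option, so $\sum_ip_i^2\ge1$. Regularity gives $p_i\le|S_i|/k$, so $\sum_ip_i\le\tau$. Hence some $p_i\ge1/\tau$.

In that instance, at most $k/(4\tau)$ vertices have more than $4\tau^2$ labels in $S_i$. They touch at most a $1/(2\tau)$ fraction of the edges. Give each vertex a uniformly random label from those it has in $S_i$, if any. The expected fraction of satisfied edges is at least $(2\tau)^{-1}(4\tau^2)^{-2}>\gamma$. This contradiction proves the claim.

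Now choose the keys independently and uniformly, and fix an expression and a selection. Going through the settings in order, at least $\tau k/4$ of them introduce a new key. At such a setting, the value of the expression is at distance less than $v_0$ from at most one multiple of $\Omega$. Conditioned on the earlier keys, the selected target is that multiple with probability at most $2^{-b}$.

There are at most $(t|\Sigma|^4)^R\le2^b$ selections. The probability that some expression meets the threshold is therefore at most
$$2^{7ckb}\cdot2^b\cdot2^{-(7c+2)kb}<1.$$
So some choice of keys gives a negative instance.

**The Protocol.** Suppose a polynomial compression exists. Given $t$ formulas of length at most $N$, map them to Label Cover and sort them into $\mathrm{poly}(N)$ groups by $(k,M)$. For each group, guess keys, build the instance, compress it and send the result. Accept if the unbounded player reports a positive instance. The cost is $\mathrm{poly}(N,\log t)$, which is $\mathcal O(t)$ when $t$ is a large enough power of $N$. Thus 3-SAT is in $\mathsf{coNP/poly}$. $\square$

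**Corollary 1** (Dichotomy). *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. For a ring language $\mathcal P$ and an admissible loss $\ell$, the following are equivalent.*

1. *$\ell$ is a polynomial.*
2. *$\mathrm{SR}(\mathcal P,\ell)$ has a polynomial kernel in $s$.*
3. *$\mathrm{SR}(\mathcal P,\ell)$ has a polynomial compression in $s+r$.*

*Proof.* The first statement implies the second by Theorem 1, and the second trivially implies the third. Theorems 3 and 4 show that the third implies the first. $\square$

## 7 Squaring Defeats Least Squares

The operator $\mathrm{sq}(f)=f^2$ adds no new functions to a ring language. It does, however, give $C_\nu$ an expression of size polylogarithmic in $\nu$, so each vertex of a large graph can have its own frequency. Since size no longer gives a polynomial bound on degree, we use integer inputs and prove soundness against all integer polynomials.

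**Theorem 5** (Squaring). *For $\mathcal P=\{+,-,\times,\mathrm{sq},1,x_1,x_2\}$ and $\ell(v)=v^2$, $\mathrm{SR}(\mathcal P,\ell)$ has no polynomial compression in $s$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

*Proof.* We use Lemma 1. For a graph on $[t]$, the polynomial
$$q(z)=\Big(\sum_jz_j-k\Big)^2+\sum_{\substack{i<j\\ ij\text{ not an edge}}}z_iz_j$$
is zero on indicators of $k$-cliques and at least one elsewhere on $\{0,1\}^t$. Substitute $z_j=(1+\sigma_0\sigma_j)/2$, with $m=t+1$ signs, to get
$$q=q_0+\sum_{0\le i<j\le t}J_{ij}\sigma_i\sigma_j.$$
Let the positive integer $A=\mathrm{poly}(t)$ bound the sum of the absolute coefficients, and put $B=A(m+4)$.

Take spread $\nu_0,\dots,\nu_t$ with maximum $D=\mathcal O(t^3)$, and let $N=2D+1$. Let $\omega$ be the least number of the form $2^{2^a}$ that is at least $N^{3N}$. It has $\mathrm{poly}(t)$ bits and an expression of size $\mathcal O(\log t)$. The polynomials $\tilde C_j(x)=\omega^jC_j(x/\omega)$ form a basis of $\mathbb Z[x]$, and for $i>j\ge1$,
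$$\tilde C_i\tilde C_j=\tilde C_{i+j}+\omega^{2j}\tilde C_{i-j},\qquad\tilde C_j^2=\tilde C_{2j}+2\omega^{2j}.\tag{5}$$

**Short Expressions.** For $2^a\le2D$, the constant $\omega^{2^a}$ has size $\mathcal O(\log t)$. The second identity in (5) then gives $\tilde C_{2^a}$ size $\mathcal O(\log^2t)$.

The matrix $\mathbf M=\begin{pmatrix}x&-\omega^2\\1&0\end{pmatrix}$ satisfies $\operatorname{tr}\mathbf M^j=\tilde C_j$ for $j\ge1$. By the Cayley–Hamilton theorem,
$$\mathbf M^{2^{a+1}}=\tilde C_{2^a}\mathbf M^{2^a}-\omega^{2^{a+1}}\mathbf I.$$
Each entry uses the preceding entry only once, so the entries have size $\mathcal O(\log^3t)$. For $j\le D$, $\mathbf M^j$ is a product of $\mathcal O(\log t)$ such matrices. In a balanced product, an entry uses four entries from the level below, for a total factor of $\mathcal O(\log^2t)$. Thus $\tilde C_j$ has size $\mathcal O(\log^5t)$.

**A Quadratic Form.** Define a linear functional $\Phi$ on polynomials of degree at most $2D$. Set $\Phi(1)=B$ and $\Phi(\tilde C_{\nu_i+\nu_j})=2J_{ij}$ for $i<j$, and set $\Phi=0$ on the other basis elements. Let $g=\frac12\sum_j\tilde C_{\nu_j}$.

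For $f\in\mathbb Z[x]$ of degree at most $D$, write $e=f-g=\sum_ae_a\tilde C_a$. Since $\nu_i+\nu_j>D$ for $i<j$, equation (5) gives
$$\Phi(e^2)=B\Big(e_0^2+2\sum_{a\ge1}\omega^{2a}e_a^2\Big)+\sum_{i<j}2J_{ij}\sum_{a+a'=\nu_i+\nu_j}e_ae_{a'} .$$
Put $c=\frac B2\sum_j\omega^{2\nu_j}-q_0$. If $e=\frac12\sum_j\sigma_j\tilde C_{\nu_j}$, then $\Phi(e^2)=c+q$.

Otherwise $\eta:=\sum_ae_a^2-m/4\ge1$. The first term is then at least $c+q_0+B\eta$. By the Cauchy–Schwarz inequality, the second is at least $-2A(m/4+\eta)$. Hence $\Phi(e^2)\ge c+1$.

**Integer Inputs.** For $1\le i\le N$, choose an integer $X_i\in[-2\omega,2\omega]$ within $1$ of $2\omega\cos\theta_i$. Adjacent unrounded points differ by $4\omega\sin(i\pi/N)\sin(\pi/(2N))\ge8\omega/N^2$, so the $X_i$ are at least $\omega/N^2$ apart. Solve the rational system
$$\sum_iw_iC_j(X_i/\omega)=\Phi(\tilde C_j)/\omega^j\qquad(0\le j<N).$$
With $2\cos\theta_i$ in place of $X_i/\omega$, its matrix has orthogonal rows of length at least one, by (1). With right side $(B,0,\dots,0)$, the solution would then be $w_i=B/N$. The actual matrix entries differ by at most $N^2/\omega$, and the right sides by at most $2A/\omega$. Since $\omega\ge N^{3N}$, we get $w_i\ge B/(2N)$.

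Let $W(f)=\sum_iw_i(f(X_i)-g(X_i))^2$. If $\deg f\le D$, this equals $\Phi(e^2)$. Any $f\in\mathbb Z[x]$ can be reduced modulo $\prod_i(x-X_i)$ without changing $W$, so it remains to consider $D<\deg f<N$.

In that case, the leading coefficient of $e=f-g$ is a nonzero integer. Writing it as a divided difference gives $\max_i|e(X_i)|\ge(\omega/N^2)^{D+1}/N$. Therefore
$$W(f)\ge\frac{B\,\omega^{2D+2}}{2N^{4D+7}}\ge Bm\,\omega^{2D}\ge c+1.$$

Consequently, if there is no $k$-clique, then $W\ge c+1$ on all of $\mathbb Z[x]$. If $S$ is a $k$-clique, then $f_S=\tilde C_{\nu_0}+\sum_{j\in S}\tilde C_{\nu_j}$ has $W(f_S)=c$.

**Removing the Weights.** Let $H$ be a positive common denominator of the $w_i$. Using binary expansions, write $Hw_i=\sum_ju_{ij}^2$ with $\mathrm{poly}(t)$ positive integers $u_{ij}$. Let $\Pi=\prod_{i<i'}|X_i-X_{i'}|$. For each $i$, $j$ and choice of sign, create the data point
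$$\big((X_i,\pm\Pi u_{ij}),\ \pm\Pi u_{ij}\,g(X_i)\big).$$
Set $\varepsilon=2H\Pi^2c$, and choose $s=\mathcal O(k\log^5t)$ large enough to express every $x_2f_S(x_1)$. The construction takes time $\mathrm{poly}(t)$.

**Correctness ($\Rightarrow$).** For a $k$-clique $S$, the expression $x_2f_S(x_1)$ has loss $2H\Pi^2W(f_S)=\varepsilon$.

**Correctness ($\Leftarrow$).** Write any $F\in\mathbb Z[x_1,x_2]$ as $F_0(x_1,x_2^2)+x_2F_1(x_1,x_2^2)$. The two data points for $(i,j)$ contribute at least
$$2\Pi^2u_{ij}^2\big(F_1(X_i,\Pi^2u_{ij}^2)-g(X_i)\big)^2 .$$
For each $i$, let $h_i$ be the value $F_1(X_i,\Pi^2u_{ij}^2)$ closest to $g(X_i)$. Then $h_i\equiv F_1(X_i,0)\pmod\Pi$. Every Lagrange denominator divides $\Pi$, so some $f\in\mathbb Z[x]$ has $f(X_i)=h_i$ for all $i$. Hence $\mathcal L(F)\ge2H\Pi^2W(f)$, which exceeds $\varepsilon$ if there is no $k$-clique. $\square$

## 8 Discussion

Every problem above lies in the fixed-primitive regime, where enumeration is fixed-parameter tractable. Within that regime, the loss and the operators each determine whether the data can be discarded before the search.

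### 8.1 Practical Implications

**Archiving Data** Moving from squared loss to Huber loss removes the possibility of a general, efficient and exact summary, even for experiments with few settings. For 0-1 loss, the lower bound of Soubki & Cranmer holds with a fixed library in place of their growing one.

**Batching** One could call a solver on many small instances instead of one. Theorems 3 and 5 reduce from CLIQUE with parameter $k\log t$, which is WK[1]-complete. Under the conjecture of Hermelin et al. (2015), such problems also lack polynomial Turing kernels. Polynomially many adaptive calls on instances of size $\mathrm{poly}(s)$ would then be insufficient too.

### 8.2 Limitations

**Constants** Theorems 2, 3 and 5 depend on integer coefficients. Their proofs do not cover division or the constant $1/2$. Theorem 4 covers both, but not freely optimized constants.

**Exactness** Our instances are worst-case, and the relative difference in loss between positive and negative instances can be tiny. The results do not exclude approximate summaries.

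**Other Losses** The classification does not cover the maximum error, or losses such as $\log\cosh$ that are not piecewise polynomial.

## 9 Conclusion

For ring languages and admissible losses, repeated measurements can be summarized exactly when the loss is a polynomial, assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. A single breakpoint in the loss lets the measurements store a table that a short equation can read. Under least squares, a squaring operator makes data incompressible through the number of settings instead.

**Open Problems**

- **Division:** Does SR over $\{+,-,\times,\div,1,x\}$ with squared loss have a polynomial kernel?
- **One variable:** Does Theorem 5 hold without $x_2$? The proof uses it only to remove weights.
- **Few settings:** Do Theorems 3 and 4 hold with a constant number of settings?

## References

Aggarwal, D., Bennett, H., Golovnev, A., and Stephens-Davidowitz, N. Fine-grained hardness of CVP(P): Everything that we can prove (and nothing else). *SODA*, 2021.

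Aggarwal, D. and Kumar, R. Why we couldn't prove SETH hardness of the closest vector problem for even norms! *FOCS*, 2023.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

Attias, I., Hanneke, S., Kontorovich, A., and Sadigurschi, M. Agnostic sample compression schemes for regression. *ICML*, 2024.

Babai, L. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

Bennett, H., Golovnev, A., and Stephens-Davidowitz, N. On the quantitative hardness of CVP. *FOCS*, 2017.

Bodlaender, H. L., Jansen, B. M. P., and Kratsch, S. Kernelization lower bounds by cross-composition. *SIAM J. Discrete Math.*, 2014.

Brisebarre, N. and Hanrot, G. Floating-point $L^2$-approximations to functions. *ARITH*, 2007.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

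Dell, H. and van Melkebeek, D. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM*, 2014.

Erdős, P. and Turán, P. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.*, 1941.

Etscheid, M., Kratsch, S., Mnich, M., and Röglin, H. Polynomial kernels for weighted problems. *J. Comput. Syst. Sci.*, 2017.

Fisher, R. A. On the mathematical foundations of theoretical statistics. *Phil. Trans. R. Soc. A*, 1922.

Frank, A. and Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.

Hermelin, D., Kratsch, S., Sołtys, K., Wahlström, M., and Wu, X. A completeness theory for polynomial (Turing) kernelization. *Algorithmica*, 2015.

Hirahara, S. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

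*Kernelization lower bounds under NP ≠ coNP.* arXiv:2612.25558, 2026.

Kratsch, S. Co-nondeterminism in compositions: A kernelization lower bound for a Ramsey-type problem. *ACM Trans. Algorithms*, 2014.

Lokshtanov, D., Panolan, F., Ramanujan, M. S., and Saurabh, S. Lossy kernelization. *STOC*, 2017.

Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

Soubki, A. and Cranmer, M. How hard is science? *ICML*, 2026.

Virgolin, M. and Pissis, S. P. Symbolic regression is NP-hard. *TMLR*, 2022.

Zhu, B. and Chen, Z. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437, 2026.
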